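# A Short Proof of Strong Convergence for an Iterative Algorithm in Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Gu and Su proved that an averaged iteration converges in norm to the minimizer of a strongly convex quadratic function over the nonempty fixed point set of a nonexpansive mapping in a real Hilbert space. The step sizes tend to zero and have divergent sum, and the averaging weights stay away from $0$ and $1$. We give a short, self-contained proof of this theorem. A penalty inequality for the mapping reduces it to a one-step estimate, so neither boundedness nor asymptotic regularity of the iterates has to be proved first.

## 1. Introduction and Preliminaries

When the constraint set of a convex problem consists of the fixed points of a nonexpansive mapping, that mapping can be used in place of the projection onto the set. Let $H$ be a real Hilbert space, let $T:H\to H$ be nonexpansive with fixed point set $C=F(T)\neq\emptyset$, and let $u\in H$. We consider the problem

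$$\min_{x\in C}\ \frac12\langle Ax,x\rangle-\langle x,u\rangle, \tag{1.1}$$

where $A$ is a bounded, self-adjoint linear operator such that, for some $\gamma>0$,

$$\langle Ax,x\rangle\ge\gamma\|x\|^2,\quad \forall x\in H. \tag{1.2}$$

As $C$ is closed and convex, there is exactly one minimizer $x^*\in C$, and it is characterized by

$$\langle Ax^*-u,\,p-x^*\rangle\ge0,\quad\forall p\in C. \tag{1.3}$$

Xu [1] and Marino and Xu [2] approximated $x^*$ by the iteration $x_{n+1}=(I-\alpha_nA)Tx_n+\alpha_nu$, where $\alpha_n\in(0,1)$. They assumed

$$\lim_{n\to\infty}\alpha_n=0, \tag{$C_1$}$$

$$\sum_{n=0}^\infty\alpha_n=\infty, \tag{$C_2$}$$

and a further condition on $|\alpha_{n+1}-\alpha_n|$. Liu, Gu and Su [3, Theorem 2.1] showed that the further condition is unnecessary for the algorithm

$$y_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=(I-\alpha_nA)y_n+\alpha_nu, \tag{1.4}$$

provided that $0<a\le\beta_n\le b<1$. The case of $A=I$ and constant $\beta_n$ goes back to [4, 5]. Aoyama and Kimura [6] showed how to deduce such theorems for general $A$ from the case $A=I$.

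The proof in [3] bounds the iterates, obtains $x_n-Tx_n\to0$ from Suzuki's lemma [7], examines the weak cluster points of $\{x_n\}$, and applies Xu's lemma on real sequences [8]. The shortest arguments known to us for results of this kind replace Suzuki's lemma by the fact that averaging lowers the squared distance to $x^*$ by a multiple of $\|x_n-Tx_n\|^2$. Some then follow Maingé [9] and distinguish two cases, according to whether $\|x_n-x^*\|$ is eventually monotone (see [10]). Others use a lemma on real sequences that contains this analysis (see [11, 12] and, in finite dimensions, [13, Section 3.1]). A familiar variant moves the decrease into the error term of Xu's lemma and follows a subsequence realizing the upper limit of that term. All of these first bound the iterates, then study selected subsequences, and finally return to the whole sequence through a lemma.

The purpose of this note is to prove the theorem of [3] without these three stages. We use an inequality, Lemma 1.1, that holds at every point of $H$ and does not involve the algorithm. Inserted into the expansion of $\|x_{n+1}-x^*\|^2$, it gives a linear recursion that can be iterated directly. Beyond (1.3), the only result quoted is that a bounded sequence in $H$ has a weakly convergent subsequence.

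The ideas behind the lemma have earlier sources. Its proof is the classical convergence argument for quadratic penalties, combined with the usual Hilbert space proof of Browder's demiclosedness principle (see [14] for the principle), which we write out. Approximate forms of (1.3) for approximate fixed points in a bounded set appear in Kohlenbach [15] and in Ferreira, Leuştean and Pinto [16, Section 2], where they are applied to sequences already shown to be asymptotically regular. Attouch and Czarnecki [17] absorb a normal vector term into a penalty under an integrability hypothesis. Our contribution is to use a global form of the inequality, which needs no additional hypothesis and no prior information about the iterates.

Throughout, $S=I-T$. Expanding $\|(x-z)-(Sx-Sz)\|^2=\|Tx-Tz\|^2\le\|x-z\|^2$ gives the standard inequality

$$\|Sx-Sz\|^2\le2\langle Sx-Sz,\,x-z\rangle,\quad\forall x,z\in H. \tag{1.5}$$

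**Lemma 1.1.** *Let $T:H\to H$ be nonexpansive, and let $v\in H$ satisfy $\langle v,p\rangle\le0$ for all $p\in F(T)$. Then for each $\varepsilon>0$ there is $M>0$ such that*

$$2\langle v,y\rangle\le\varepsilon\left(1+\|y\|^2\right)+M\|Sy\|^2,\quad\forall y\in H. \tag{1.6}$$

*Proof.* Otherwise, for every integer $k\ge1$ there is $z_k\in H$ with

$$\varepsilon\left(1+\|z_k\|^2\right)+k\|Sz_k\|^2<2\langle v,z_k\rangle\le 2\|v\|\,\|z_k\|. \tag{1.7}$$

Hence $\|z_k\|\le2\|v\|/\varepsilon$. The right side of (1.7) is therefore bounded, so $\|Sz_k\|\to0$. Pass to a subsequence converging weakly to a point $p$. Along it, (1.5) gives

$$\|Sz_k-Sp\|^2\le2\langle Sz_k,z_k-p\rangle-2\langle Sp,z_k-p\rangle\longrightarrow0.$$

Thus $Sp=0$, that is, $p\in F(T)$. But (1.7) gives $2\langle v,p\rangle\ge\varepsilon>0$, a contradiction. □

## 2. Main Results

**Theorem 2.1** (Liu, Gu and Su [3]). *Let $T$ be a nonexpansive self-mapping of a real Hilbert space $H$ with $F(T)\ne\emptyset$, let $u\in H$, and let $A$ be a bounded, self-adjoint linear operator satisfying (1.2). Assume that $\{\alpha_n\}\subset(0,1)$ satisfies $(C_1)$ and $(C_2)$, and that $0<a\le\beta_n\le b<1$. Then, for every $x_0\in H$, the iterates (1.4) converge in norm to the solution $x^*$ of (1.1).*

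*Proof.* Replace $x_n$, $y_n$, $T$ and $u$ by $x_n-x^*$, $y_n-x^*$, $T(\cdot+x^*)-x^*$ and $u-Ax^*$. This preserves (1.3) and (1.4), so we may assume that $x^*=0$. Then $S0=0$, and (1.3) says that Lemma 1.1 applies with $v=u$.

Since $y_n=x_n-(1-\beta_n)Sx_n$, and $2\langle Sx_n,x_n\rangle\ge\|Sx_n\|^2$ by (1.5), we have

$$\|y_n\|^2\le\|x_n\|^2-\beta_n(1-\beta_n)\|Sx_n\|^2.$$

Also $\|Sy_n\|\le\|y_n-Tx_n\|+\|x_n-y_n\|=\|Sx_n\|$, because $T$ is nonexpansive and $y_n$ lies on the segment from $x_n$ to $Tx_n$. With $c=a(1-b)>0$, it follows that

$$\|y_n\|^2+c\|Sy_n\|^2\le\|x_n\|^2. \tag{2.1}$$

Fix $0<\varepsilon\le\gamma/2$ and take $M$ from Lemma 1.1. By $(C_1)$ there is $N$ such that

$$\alpha_n\left(\|A\|^2+\|u\|^2\right)\le\varepsilon,\qquad M\alpha_n\le c(1-\gamma\alpha_n),\qquad n\ge N. \tag{2.2}$$

By the Cauchy–Schwarz inequality, the first condition gives $\alpha_n\|Ay_n-u\|^2\le\varepsilon(1+\|y_n\|^2)$. Using this with (1.2) and (1.6), then $2\varepsilon\le\gamma$ and (2.2), and finally (2.1), we obtain for $n\ge N$

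$$\begin{aligned}
\|x_{n+1}\|^2&=\|y_n\|^2-2\alpha_n\langle Ay_n,y_n\rangle+2\alpha_n\langle u,y_n\rangle+\alpha_n^2\|Ay_n-u\|^2\\
&\le(1-2\gamma\alpha_n)\|y_n\|^2+2\varepsilon\alpha_n\left(1+\|y_n\|^2\right)+M\alpha_n\|Sy_n\|^2\\
&\le(1-\gamma\alpha_n)\left(\|y_n\|^2+c\|Sy_n\|^2\right)+2\varepsilon\alpha_n\\
&\le(1-\gamma\alpha_n)\|x_n\|^2+2\varepsilon\alpha_n.
\end{aligned} \tag{2.3}$$

Here $1-\gamma\alpha_n>0$ by (2.2). Subtracting $2\varepsilon/\gamma$ from both sides and iterating yields

$$\|x_{n+1}\|^2-\frac{2\varepsilon}{\gamma}\le\left(\|x_N\|^2-\frac{2\varepsilon}{\gamma}\right)\prod_{j=N}^n(1-\gamma\alpha_j). \tag{2.4}$$

The product is at most $\exp(-\gamma\sum_{j=N}^n\alpha_j)$, so it tends to $0$ by $(C_2)$. Hence $\limsup_{n\to\infty}\|x_n\|^2\le2\varepsilon/\gamma$. Since $\varepsilon$ can be taken arbitrarily small, $x_n\to0$. □

**Remark 2.2.** Self-adjointness is implicit in [3], where (1.3) is used as the optimality condition for (1.1), and it plays no other role here. For any bounded linear $A$ satisfying (1.2), the proof above gives convergence to the solution of (1.3). Without self-adjointness that point need not solve (1.1): for $T=I$ it is $A^{-1}u$, whereas the minimizer is $2(A+A^*)^{-1}u$.

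**Remark 2.3.** The bounds $a$ and $b$ enter only through the constant $c$. With $\beta_n(1-\beta_n)$ in place of $c$ in (2.1)–(2.3), the same proof works when these bounds are replaced by the conditions $\beta_n\in(0,1)$ and $\alpha_n/(\beta_n(1-\beta_n))\to0$, the other hypotheses being unchanged.
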